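# Sharp Mesh Threshold, up to Logarithms, for Global Stabilization of the Finite Element 2D Forced Viscous Burgers' Equation by Neumann Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundu and Pani showed that a cubic Neumann feedback law globally stabilizes the piecewise linear Galerkin approximation of the 2D forced Burgers' equation when $\|f^\infty\|_{-1}\le c\nu^2$. We determine, up to logarithms, how far this smallness condition can be relaxed. Let $G\ge1$ be a bound for $\nu^{-2}\big(\|f^\infty\|_{-1}+\|u_h^\infty\|^2_{L^4(\partial\Omega)}\big)$, where $u_h^\infty$ is the discrete steady state. On every quasi-uniform mesh of a convex polygon, their law with gain $G\nu$ is globally exponentially stabilizing if $G\le c\,h^{-1}|\log h|^{-7}$. The rate is independent of $G$ and $h$. Conversely, on meshes containing a small nondegenerate lattice patch, we construct a smooth force and a steady state with $G\le Ch^{-1}$ for which the scheme has an unstable mode invisible from the boundary. No $C^1$ boundary feedback then stabilizes the scheme, and no boundary control of any kind keeps all solutions bounded by a fixed multiple of their initial norm.

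## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon, let $\nu>0$, and write $Du=\nabla u\cdot\mathbf 1$ with $\mathbf 1=(1,1)$. We study the boundary control problem
$$u_t-\nu\Delta u+uDu=f^\infty\ \text{ in }\Omega\times(0,\infty),\qquad \frac{\partial u}{\partial n}=v_2\ \text{ on }\partial\Omega\times(0,\infty),\tag{1.1}$$
where $f^\infty=f^\infty(x)$. The goal is to drive $u$ to a steady state with zero Neumann data.

For constant steady states, cubic Neumann feedback laws go back to Krstic [10]. Their finite element analysis is given in [11] in one dimension and in [12] in two, and time discretization is treated in [20]. Nonconstant steady states are considered by Kundu and Pani [13] under their assumption (A1), which has the form $\|f^\infty\|_{-1}\le c\nu^2$. For a related problem with Dirichlet conditions, see [1].

For scalar viscous conservation laws themselves, the comparison principle and $L^1$ contraction can take the place of smallness; see [9], [18] and Remark 3.1. The standard Galerkin method has no maximum principle [22], and known discrete maximum principles need angle conditions [16]. It is therefore natural to ask how large the data can be before the scheme of [13] ceases to be stabilizable.

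Let $V_h$ be the space of continuous piecewise linear functions on a quasi-uniform triangulation $\mathcal T_h$. A discrete steady state is a function $u_h^\infty\in V_h$ with
$$\nu(\nabla u_h^\infty,\nabla\chi)+(u_h^\infty Du_h^\infty,\chi)=(f^\infty,\chi)\qquad\forall\chi\in V_h.\tag{1.2}$$
We take such a function as given. The deviation $w_h=u_h-u_h^\infty$ satisfies
$$(w_{ht},\chi)+\nu(\nabla w_h,\nabla\chi)+\big(D(u_h^\infty w_h+\tfrac12w_h^2),\chi\big)=\nu\langle v_2,\chi\rangle\qquad\forall\chi\in V_h.\tag{1.3}$$
The law of [13], with gain $c_0>0$, is
$$v_2=-\frac1\nu\, g(w_h),\qquad g(w)=(c_0+\nu+2|u_h^\infty|)\,w+\frac{2}{9c_0}w^3.\tag{1.4}$$

Written for $u_h$, the closed loop sees only the force and the boundary values of $u_h^\infty$. We measure both by the number $G$ of the abstract. Assumption (A1), with the small mean-zero steady state of [13], corresponds to $G=O(1)$. We prove two results.

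- If $G\le c\,h^{-1}|\log h|^{-7}$ and $c_0=G\nu$, then $\|w_h(t)\|\le CG^2e^{-\mu\nu t}\|w_h(0)\|$ for all initial values, with $\mu=\mu(\Omega)>0$ (Theorem 4.1). No angle condition or mass lumping is used.
- If the mesh contains a lattice patch as in assumption (B3), there are data with $G\le Ch^{-1}$ for which no boundary control gives such an estimate, whatever the constant (Theorem 5.1).

Thus the critical power is $h^{-1}$. We do not claim that the power of the logarithm is optimal. For a gain independent of $G$, our sufficient condition is more restrictive; see Remark 4.1.

The first result rests on a cone of slowly varying positive functions which the scheme almost preserves, and on an exponential entropy estimate. Earlier work on positivity of finite element solutions includes [5] and [15], and the use of a positive adjoint weight appears in [14]. The second result is related to the grid-scale instabilities of centred differences studied by Fornberg [7], and to Kavian's example of the failure of discrete unique continuation (see [23]). Here the two effects occur in the same mode.

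Section 2 fixes notation and collects preliminary results. Section 3 proves an $L^1$ decay estimate for a linear scheme. Section 4 contains the global stabilization theorem, and Section 5 the example.

## 2 Notations and preliminary results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\partial\Omega}$ for those of $L^2(\partial\Omega)$. The norms of $H^1(\Omega)$, of its dual and of $L^\infty(\Omega)$ are $\|\cdot\|_1$, $\|\cdot\|_{-1}$ and $\|\cdot\|_\infty$. Put $\sigma=n\cdot\mathbf 1$, so that $|\sigma|\le\sqrt2$.

Each triangle has diameter at most $h\le1/3$ and contains a disc of radius $\varrho h$. Set $\ell=\log(1/h)$. The nodal interpolant is $I_h$ and the $L^2$ projection onto $V_h$ is $P_h$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$ and $\varrho$.

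**Trace, Friedrichs, Ladyzhenskaya and Nash inequalities.** For $v\in H^1(\Omega)$,
$$\|v\|_{\partial\Omega}^2\le C\|v\|\|v\|_1,\qquad \|v\|_1^2\le C(\|\nabla v\|^2+\|v\|_{\partial\Omega}^2),$$
$$\|v\|_{L^4}^2\le C\|v\|\|v\|_1,\qquad \|v\|^2\le C\|v\|_{L^1}\|v\|_1.$$

**Discrete Sobolev inequality** (see [4]). For $\chi\in V_h$, $\|\chi\|_\infty\le C\ell^{1/2}\|\chi\|_1$. We also use the usual elementwise inverse and interpolation estimates.

**Neumann heat semigroup.** Let $E(t)$ be the Neumann heat semigroup of $\Omega$. It preserves constants and integrals. For $t\le1$ its kernel lies between $0$ and $Ct^{-1}e^{-|x-y|^2/(Ct)}$ [6, Theorem 3.2.9]. Being convex, $\overline\Omega$ is an $\mathrm{RCD}(0,\infty)$ space [2]. Hence, by [17, (1.7) and (3.3)],
$$|\nabla E(t)v|\le E(t)|\nabla v|,\qquad 2t|\nabla E(t)v|^2\le E(t)(v^2).\tag{2.1}$$
For Lipschitz $v>0$ on $\overline\Omega$, these give Hamilton's estimate [8]
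$$t\,|\nabla\log E(t)v|^2\le\log\frac{\max v}{E(t)v}.\tag{2.2}$$
Indeed, with $V(t)=E(t)v$, the Cauchy–Schwarz inequality and (2.1) yield
$$E(t)(v\log v)-V(t)\log V(t)=\int_0^tE(s)\frac{|\nabla V(t-s)|^2}{V(t-s)}\,ds\ge t\,\frac{|\nabla V(t)|^2}{V(t)}.$$

**Nonsmooth data estimate** ([3], [21, Chapter 3]). If $E_h(t)$ is the Galerkin approximation of $E(t)$, then
$$\|E_h(t)\chi-E(t)\chi\|\le Ch^2t^{-1}\|\chi\|,\qquad \chi\in V_h,\quad 0<t\le1.\tag{2.3}$$
This is the standard estimate applied to $1-\Delta$ with Neumann conditions, which is $H^2$-regular on a convex polygon.

### 2.1 Weights

A positive function $\rho$ on $\overline\Omega$ is an *$r$-weight* if $\log\rho$ has Lipschitz constant at most $1/r$. If $\rho$ is an $r$-weight, so is $E(t)\rho$, by (2.1). Moreover, for $0<t\le r^2\le1$,
$$c\rho\le E(t)\rho\le C\rho,\qquad\text{and}\qquad |\nabla E(t)v|\le Ct^{-1/2}\rho\quad\text{if }|v|\le\rho.\tag{2.4}$$
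The upper bounds follow from the kernel bound and (2.1). The lower bound follows from $E(t)\rho\ge1/E(t)(1/\rho)$.

**Lemma 2.1.** *There is $\epsilon_0\in(0,1]$ with the following property. Let $\omega$ be an $(h/\epsilon_0)$-weight, let $\varphi$ be Lipschitz, and let $|\nabla(\varphi-I_h\varphi)|\le m$ with $m$ constant on each triangle. Then $\zeta=\varphi-P_h\varphi$ satisfies*
$$h^{-1}\|\omega^{-1}\zeta\|+\|\omega^{-1}\nabla\zeta\|+h^{-1/2}\|\omega^{-1}\zeta\|_{\partial\Omega}\le C\|\omega^{-1}m\|.$$

*Proof.* We first recall the weighted stability of $P_h$. Let $\chi=P_hv$ and $\xi=(1-I_h)(\omega^{-2}\chi)$. On each triangle $\omega$ is constant up to a factor $1+O(\epsilon_0)$, so $\|\omega\xi\|\le C\epsilon_0\|\omega^{-1}\chi\|$. Since
$$\|\omega^{-1}\chi\|^2=(v,\omega^{-2}\chi)+(\chi-v,\xi),$$
we obtain $\|\omega^{-1}P_hv\|\le C\|\omega^{-1}v\|$ for small $\epsilon_0$.

Now take $v=\varphi-I_h\varphi$. Then $|v|\le hm$ and $\zeta=v-P_hv$. The claimed bounds hold for $v$ directly, and for $P_hv$ by inverse estimates. ∎

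### 2.2 Assumptions on the steady state

**Assumption (B1).** The function $u_h^\infty$ solves (1.2), and for some $G\ge1$,
$$\|f^\infty\|_{-1}+\|u_h^\infty\|^2_{L^4(\partial\Omega)}\le G\nu^2.$$

**Assumption (B2).** With a small constant $c_*=c_*(\Omega,\varrho)$, to be fixed in Section 4,
$$\nu\le c_0\le G\nu,\qquad h\,\ell^7G^2\le c_*\,c_0/\nu .$$

In [13] the force is tested only against $H^1/\mathbb R$. This changes $G$ by at most a constant factor, because (1.2) gives $(f^\infty,1)=\frac12\langle\sigma,(u_h^\infty)^2\rangle$.

Dividing $u_h$, $u_h^\infty$ and $c_0$ by $\nu$, dividing $f^\infty$ by $\nu^2$, and using the time $\nu t$ reduces the problem to $\nu=1$. We do this in Section 3 and in the lemmas and proofs of Section 4. There we write $b=u_h^\infty$, $f=f^\infty$, $w=w_h$ and $u=b+w$.

The function $g(w)$ has the sign of $w$. By the arithmetic–geometric mean inequality,
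$$|g(w)|\ge(1+2|b|)|w|+\tfrac{2\sqrt2}{3}w^2.\tag{2.5}$$

## 3 Stabilization results for a linear scheme

Consider $v(t)\in V_h$ satisfying
$$(v_t,\chi)+(\nabla v,\nabla\chi)-(av,D\chi)+\langle\beta v,\chi\rangle=0\qquad\forall\chi\in V_h,\tag{3.1}$$
where $a(x,t)$ and $\beta(x,t)$ are measurable and
$$|a|\le M,\qquad 1\le\beta\le M.\tag{3.2}$$
Write $v(t)=T(t)v(0)$. After integration by parts, the closed loop (1.3)–(1.4) has the form (3.1) with $v=w$ and
$$a=b+\tfrac12w,\qquad \beta=c_0+1+2|b|+\tfrac2{9c_0}w^2+\sigma a\ \ge1.\tag{3.3}$$

The first lemma compares (3.1) with the heat equation over a short time, relative to a weight. It applies equally from any initial time.

**Lemma 3.1.** *Assume (3.2), $16h/\epsilon_0\le r\le1$ and $Mr^3\le h^2$. Let $\rho$ be an $r$-weight, and let $v_0\in V_h$ satisfy $|v_0|\le\rho$. Then*
$$|T(t)v_0-E(t)v_0|\le C\min\{1,(h/\sqrt t)^{3/4}\}\,\rho,\qquad 0<t\le r^2.$$

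*Proof.* Fix $t$ and $x_0\in\overline\Omega$, and put $s=\max\{\sqrt t,16h/\epsilon_0\}$. Then $s\le r$, $Ms\le h^2/s^2\le1$, and $\rho(x)\le\rho(x_0)e^{|x-x_0|/s}$.

*Step 1: a weighted energy estimate.* We use exponential weights as in [6]. Let $\omega=e^{-16|x-x_0|/s}$ or $\omega=1$. For a solution $v$ of (3.1), put $X=\|\omega\nabla v\|$ and $Y=s^{-1}\|\omega v\|$.

On a triangle $K$, let $\omega_K$ be a value of $\omega$. Then $(1-I_h)(\omega^2v)=(1-I_h)((\omega^2-\omega_K^2)v)$ on $K$. Hence Lemma 2.1 applies to $\varphi=\omega^2v$ with $m|_K=Cs^{-1}\omega_K^2\max_K|v|$. For $\chi=P_h(\omega^2v)$ it gives
$$\|\omega^{-1}(\nabla\chi-\omega^2\nabla v)\|\le CY,\qquad \|\omega^{-1}\chi\|_{\partial\Omega}\le\|\omega v\|_{\partial\Omega}+Cs^{1/2}Y.$$
Also $\|\omega v\|^2_{\partial\Omega}\le CsY(X+Y)$. Testing (3.1) with this $\chi$ and using $Ms\le1$, we find
$$\frac d{dt}\|\omega v\|^2+X^2\le CY^2.\tag{3.4}$$
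From now on $\omega$ is the exponential weight. Grönwall's inequality and an inverse estimate give
$$|(T(t)\chi)(x_0)|\le Ch^{-1}\|\omega\chi\|\qquad\forall\chi\in V_h.\tag{3.5}$$
Since $\|\omega v_0\|\le Cs\rho(x_0)$, this and (2.4) prove the lemma when $\sqrt t\le16h/\epsilon_0$. We may therefore assume $s=\sqrt t$.

*Step 2: an $L^2$ error estimate.* Let $N(\chi)^2=\|\nabla\chi\|^2+s^{-2}\|\chi\|^2$. The last two terms in (3.1) are bounded by $CMs\,N(v)N(\chi)$. Thus $d=v-E_h(\cdot)v(0)$ satisfies
$$\frac d{dt}\|d\|^2\le2s^{-2}\|d\|^2+C(Ms)^2N(v)^2.$$
By (3.4) with weight $1$, the integral of $N(v)^2$ over $(0,s^2)$ is at most $C\|v(0)\|^2$. Together with (2.3), this yields
$$\|T(t)\chi-E(t)\chi\|\le C(h/s)^2\|\chi\|\qquad\forall\chi\in V_h.\tag{3.6}$$

*Step 3: localization.* Let $L=2+\frac18\log(s/h)$. Write $v_0=v'+v''$, where $v'\in V_h$ agrees with $v_0$ at the nodes in $B(x_0,Ls)$ and vanishes at the other nodes. Both parts are bounded by $C\rho$.

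The function $v''$ vanishes on $B(x_0,(L-1)s)$. By (3.5) and the kernel bound,
$$|(T(t)v'')(x_0)|+|(E(t)v'')(x_0)|\le C\frac sh\,e^{-14L}\rho(x_0)\le C(h/s)^{3/4}\rho(x_0).$$

The function $v'$ vanishes outside $B(x_0,(L+1)s)$, so $\|v'\|\le Cse^{2L}\rho(x_0)\le Cs(s/h)^{1/4}\rho(x_0)$. On a triangle $K\ni x_0$, apply an inverse estimate to the affine function $T(t)v'-(E(t)v')(x_0)$. This gives
$$|(T(t)v'-E(t)v')(x_0)|\le Ch^{-1}\|T(t)v'-E(t)v'\|+Ch\sup_K|\nabla E(t)v'|.$$
By (3.6) and (2.4), the right side is at most $C(h/s)^{3/4}\rho(x_0)$. ∎

Decay will come from the direction in which there is no convection. Put
$$y=\frac{x_1-x_2}{\sqrt2},\qquad R=\max_{\overline\Omega}|y|,\qquad \psi=1+R+\frac{R^2-y^2}2,\qquad \psi_h=I_h\psi,\qquad \mu_1=\frac1{4\max\psi}.$$
Then $D\psi=0$, $-\Delta\psi=1$, $|\partial\psi/\partial n|\le R$ and $\psi_h\ge1+R$.

**Remark 3.1.** For bounded solutions of the continuous closed loop, the classical $L^1$ argument, which tests with a regularization of $\psi\,\mathrm{sign}\,w$, gives $\frac d{dt}(|w|,\psi)\le-\|w\|_{L^1}$ for any bounded steady state. We do not use this, and that test function is not available in $V_h$. Instead we write $v$ as a difference of two positive solutions, and renew the splitting at short intervals.

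For constants $\eta\in(0,\frac14]$ and $\Lambda\ge1$, put $r=\Lambda h\ell^{4/3}$, $\tau=5\ell r^2$ and
$$\mathcal C=\{\chi\in V_h:\ |\chi-\rho|\le\eta\rho\ \text{ for some $r$-weight }\rho\}.$$

**Lemma 3.2.** *There are $\eta$, $\Lambda$ and $c_1>0$, depending only on $\Omega$ and $\varrho$, for which the following holds. Assume (3.2) and $Mh\ell^4\le c_1$. Let $v$ solve (3.1) with $v(0)\in\mathcal C$, and let $\rho$ be a corresponding weight. Then:*

1. *$\|v(t)\|_{L^1}\le C\|\rho\|_{L^1}$ for $0\le t\le2\tau$.*
2. *On $[\tau,2\tau]$, $v>0$ and $\frac d{dt}(v,\psi_h)\le-2\mu_1(v,\psi_h)$.*
3. *$v(\tau)+\kappa\in\mathcal C$ for every constant $\kappa\ge h^3(v(\tau),\psi_h)$.*

*Proof.* We choose $\eta$ small, then $\Lambda$ large, then $c_1$ small. The constants $C$ below do not depend on these choices. We may arrange that $h/r\le\eta/4$, that $2\tau\le1$, and that Lemma 3.1 applies.

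Let $t\in[r^2,2\tau]$. Divide $[0,t]$ into at most $11\ell$ equal steps of length $k\in[r^2/2,r^2]$. We claim that, with $\delta=C\Lambda^{-3/4}/\ell$,
$$|v(nk)-E(nk)v(0)|\le n\delta\,E(nk)\rho\qquad\text{for }nk\le t.$$
Take $\Lambda$ so large that $11\ell\delta\le\eta/2$. If the claim holds for $n$, then $|v(nk)|$ is bounded by the $r$-weight $2E(nk)\rho$. Lemma 3.1 and (2.4) then give
$$|v((n+1)k)-E(k)v(nk)|\le\delta\,E((n+1)k)\rho.$$
Since $E(k)$ preserves order, the claim follows for $n+1$. Hence, for $r^2\le t\le2\tau$,
$$|v(t)-E(t)v(0)|\le\tfrac\eta2E(t)\rho,\qquad |v(t)-E(t)\rho|\le\tfrac{3\eta}2E(t)\rho.\tag{3.7}$$
For $t\le r^2$ we have $|v(t)|\le C\rho$ by Lemma 3.1. This proves (1).

On $[\tau,2\tau]$, (3.7) shows that $v>0$ and that $v$ varies by a factor $1+O(\eta)$ on each triangle. Therefore $h|\nabla v|\le C\eta v$. Take $\chi=\psi_h$ in (3.1) and use $|\nabla(\psi_h-\psi)|\le Ch$ to obtain
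$$
\begin{aligned}
\frac d{dt}(v,\psi_h)&=-(v,1)-\Big\langle v,\frac{\partial\psi}{\partial n}+\beta\psi_h\Big\rangle-(\nabla v,\nabla(\psi_h-\psi))+(av,D(\psi_h-\psi))\\
&\le-(1-C\eta-CMh)(v,1)\le-\tfrac12(v,1).
\end{aligned}
$$
This proves (2).

Finally, by (3.7) and for large $\Lambda$,
$$\max v(0)\le Cr^{-2}\|\rho\|_{L^1}\le Cr^{-2}(v(\tau),\psi_h)\le\tfrac12h^{-5}\kappa.$$
Thus $\kappa\le v(0)+\kappa\le h^{-5}\kappa$. By (2.2), the function $\rho'=E(\tau)(v(0)+\kappa)$ satisfies $\tau|\nabla\log\rho'|^2\le5\ell$, so it is an $r$-weight. By (3.7),
$$|v(\tau)+\kappa-\rho'|\le\tfrac\eta2E(\tau)\rho\le\eta\rho'.$$
This proves (3). ∎

**Theorem 3.1.** *There is $c_2>0$ such that, if (3.2) holds and $Mh\ell^4\le c_2$, every solution of (3.1) satisfies*
$$\|v(t)\|_{L^1}\le Ce^{-\mu_1t}\|v(0)\|_1,\qquad t\ge0.$$

*Proof.* Take $c_2\le c_1$, and let $v_0=v(0)\ne0$. By convexity and an inverse estimate,
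$$|v_0(x)|\le C\int_{\Omega\cap B(x,2r)}\big(r^{-2}|v_0|+rh^{-2}|\nabla v_0|\big).$$
Since $r^3\le h^2$, it follows that $|v_0|$ is bounded by the $r$-weight
$$\rho(x)=Cr^{-2}\int_\Omega e^{-|x-x'|/r}\big(|v_0|+|\nabla v_0|\big)(x')\,dx',$$
and $\|\rho\|_{L^1}\le C\|v_0\|_1$. Both $\frac2\eta I_h\rho+v_0$ and $\frac2\eta I_h\rho$ belong to $\mathcal C$, with weight $\frac2\eta\rho$. Let $p_0$ and $q_0$ be the solutions with these initial values.

Suppose that $v=p_j-q_j$ on $[j\tau,\infty)$, where $p_j$ and $q_j$ solve (3.1) and belong to $\mathcal C$ at time $j\tau$. Let $m_j$ be the value of $(p_j+q_j,\psi_h)$ at time $(j+1)\tau$. Let $\xi_j$ be the solution equal to $1$ at that time, and define
$$p_{j+1}=p_j+h^3m_j\xi_j,\qquad q_{j+1}=q_j+h^3m_j\xi_j.$$
Their difference is still $v$. By Lemma 3.2(3), both belong to $\mathcal C$ at time $(j+1)\tau$.

Apply part (2) of that lemma to $p_j$ and $q_j$, and part (1) to $\xi_j$. This gives
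$$m_{j+1}\le(e^{-2\mu_1\tau}+Ch^3)\,m_j\le e^{-\mu_1\tau}m_j,$$
because $h^2\le\tau\le1$ and $h\le c_2$ is small. By part (2), $\|v(t)\|_{L^1}\le m_j$ on $[(j+1)\tau,(j+2)\tau]$. By part (1), both $m_0$ and $\sup_{t\le\tau}\|v(t)\|_{L^1}$ are at most $C\|v_0\|_1$. ∎

## 4 Global stabilization of the finite element solution

To apply Theorem 3.1 we need a pointwise bound for $w$, although the initial value is arbitrary. Energy estimates provide such a bound at one time, and an entropy estimate propagates it. Adding (1.2) and (1.3) gives
$$(u_t,\chi)+(\nabla u,\nabla\chi)+(uDu,\chi)+\langle g(w),\chi\rangle=(f,\chi)\qquad\forall\chi\in V_h.\tag{4.1}$$

**Lemma 4.1.** *Assume (B1) and $1\le c_0\le G$. Then $\|b\|_1\le CG$, the closed loop has a unique global solution, and*
$$\frac d{dt}\|w\|^2+c\|w\|_1^2\le CG^2\|w\|^2.\tag{4.2}$$
*There is $\mu=\mu(\Omega)\in(0,\mu_1]$ such that each solution has a time $t_0\ge0$ for which, with $W=\|w(0)\|$,*
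$$\|w(t_0)\|_1\le CG\min\{1,We^{-\mu t_0}\},\qquad \|w(t)\|\le CGWe^{-\mu t}\quad\text{for }t\le t_0.\tag{4.3}$$

*Proof.* Testing (1.2) with $b$ gives
$$\|\nabla b\|^2=(f,b)-\tfrac13\langle\sigma,b^3\rangle\le G\|b\|_1+CG^{3/2}.$$
Since $\|b\|_{\partial\Omega}^2\le CG$, Friedrichs' inequality yields $\|b\|_1\le CG$.

Testing (1.3) with $w$ gives
$$\frac12\frac d{dt}\|w\|^2+\|\nabla w\|^2+\int_{\partial\Omega}\Big(g(w)w+\frac\sigma2bw^2+\frac\sigma3w^3\Big)=-\frac12(Db,w^2).$$
By (2.5), the boundary integrand is at least $w^2$. The right side is at most $CG\|w\|\|w\|_1$. This proves (4.2), and hence global existence for the polynomial system of ordinary differential equations.

Testing (4.1) with $u$ produces the boundary integrand $g(w)u+\frac\sigma3u^3$. Where $|u|\ge10|b|$, the function $w$ has the sign of $u$ and $|w|\ge0.9|u|$, so by (2.5) the integrand is at least $\frac12u^2$. Elsewhere it is at least $\frac12u^2-C(c_0b^2+b^4)$. By (B1) and $c_0\le G$, we obtain, for some $\mu_2=\mu_2(\Omega)>0$,
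$$\frac d{dt}\|u\|^2+2\mu_2\|u\|_1^2\le CG^2.\tag{4.4}$$

Let $\mu=\min\{\mu_1,\mu_2\}$. If $W\le1$, then (4.2) gives $\|w\|\le CW$ on $[0,G^{-2}]$, and the integral of $\|w\|_1^2$ over this interval is at most $CW^2$. Some $t_0$ in the interval therefore satisfies (4.3).

If $W>1$, then (4.4) gives $\|u(t)\|\le We^{-\mu_2t}+CG$. Put $t_1=\mu_2^{-1}\log W$. Integrating (4.4) over $[t_1,t_1+1]$, we find $t_0$ in that interval with $\|u(t_0)\|_1\le CG$. Since $We^{-\mu t}\ge c$ for $t\le t_0$, (4.3) follows. ∎

**Lemma 4.2.** *Assume (B1) and (B2), with $c_*$ sufficiently small. Then for all $t\ge t_0$ the coefficients (3.3) satisfy (3.2) with some $M\le C\ell^3G^2/c_0$.*

*Proof.* Let $A$ be a large constant, to be chosen before $c_*$. In this proof $C$ does not depend on $A$. Put
$$\lambda=AG\ell^{1/2},\qquad M=20\ell^2\lambda^2/c_0,\qquad r=Ah\ell^{4/3}.$$
By (B2), $Mh\ell^4\le20A^2c_*$, which can be made as small as we wish. In particular, $r$ satisfies the conditions of Lemma 3.1. By Lemma 4.1 and the discrete Sobolev inequality,
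$$\|b\|_\infty+\|w(t_0)\|_\infty\le C\lambda/A\le\lambda.$$

Let $J$ be the maximal interval starting at $t_0$ on which $\|u\|_\infty\le5\ell\lambda$. On $J$ we have $|w|\le6\ell\lambda$. Since $1\le c_0\le\ell\lambda$, it follows that (3.2) holds on $J$, that $|g(w)|\le M|w|$, and that $\ell\lambda\le M$. It suffices to show that $\|u\|_\infty\le4\ell\lambda$ on $J$, for then $J=[t_0,\infty)$.

*Step 1: the oscillation on a triangle is small.* For $t\le t_0+r^2$, Lemma 3.1 with a constant weight gives $\|w(t)\|_\infty\le C\lambda/A$. For later $t\in J$, Lemma 3.1 and (2.4), with weight $6\ell\lambda$, give
$$|w(t)-E(r^2)w(t-r^2)|+h|\nabla E(r^2)w(t-r^2)|\le C(h/r)^{3/4}\ell\lambda=CA^{-3/4}\lambda.$$
Also $h|\nabla b|\le C\lambda/A$. Hence, throughout $J$,
$$h|\nabla u|\le\epsilon\lambda,\qquad\epsilon=CA^{-3/4}\le\epsilon_0.\tag{4.5}$$

*Step 2: an entropy identity.* Set
$$Z=\cosh(u/\lambda),\qquad S=\sinh(u/\lambda),\qquad\omega=Z^{1/2},\qquad X=\lambda^{-1}\|\omega\nabla u\|.$$
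By (4.5), $\omega$ is an $(h/\epsilon_0)$-weight. On each triangle $K$, the function $u$ is affine, so
$$|\nabla(S-I_hS)|\le Ch\lambda^{-2}|\nabla u|^2\max_KZ\le C\epsilon\lambda^{-1}|\nabla u|\max_KZ.$$
Lemma 2.1 now gives, for $\zeta=S-P_hS$,
$$h^{-1}\|\omega^{-1}\zeta\|+\|\omega^{-1}\nabla\zeta\|+h^{-1/2}\|\omega^{-1}\zeta\|_{\partial\Omega}\le C\epsilon X.\tag{4.6}$$

Let $Q=\int_0^us\sinh(s/\lambda)\,ds$, so that $|Q|\le\lambda|u|Z$, and write $g=g(w)$. Taking $\chi=\lambda^{-1}P_hS$ in (4.1), we obtain
$$\frac d{dt}\int_\Omega Z+X^2+\frac1\lambda\int_{\partial\Omega}(gS+\sigma Q)=\frac1\lambda\Big[(\nabla u,\nabla\zeta)+(uDu,\zeta)+\langle g,\zeta\rangle+(f,P_hS)\Big].\tag{4.7}$$

*Step 3: the boundary term.* Where $|u|\ge10\lambda$, we have $gS\ge0.99|g|Z$. There (2.5) gives $|g|\ge0.76u^2\ge7.6\lambda|u|$, so $|\sigma Q|\le0.19|g|Z$. Where $|u|<10\lambda$, we have $Z\le C$ and $|g|+|Q|\le CM\lambda$. In both cases,
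$$\frac1\lambda(gS+\sigma Q)\ge\frac{|g|Z}{2\lambda}+Z-CM.\tag{4.8}$$

*Step 4: the right side of (4.7).* Since $h\|u\|_\infty\le5hM\le1$, (4.6) bounds the first two terms by $C\epsilon X^2$. Since $h|g|\le6hM\ell\lambda\le\lambda$, the third is at most
$$C\epsilon X^2+C\epsilon\frac h{\lambda^2}\int_{\partial\Omega}g^2Z\le C\epsilon X^2+\frac{C\epsilon}\lambda\int_{\partial\Omega}|g|Z.$$

For the last term put $Y^2=X^2+\int_{\partial\Omega}Z$. Friedrichs' inequality gives $\|\omega\|_1\le CY$. As $\omega$ varies by a bounded factor on each triangle and $|\nabla\omega|\le\omega|\nabla u|/\lambda$, we also have $\|I_h\omega\|_1\le CY$. The maximum of $\omega$ is attained at a node, so $\|\omega\|_\infty\le C\ell^{1/2}Y$. Therefore, using (4.6),
$$\frac1\lambda(f,P_hS)\le\frac G\lambda\big(\|S\|_1+\|\zeta\|_1\big)\le\frac{CG}\lambda\|\omega\|_\infty Y\le\frac CAY^2.$$

For large $A$, all these terms are absorbed by $X^2$ and (4.8). Hence
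$$\frac d{dt}\int_\Omega Z+c\int_\Omega Z\le CM\qquad\text{on }J.$$
Since $Z(t_0)\le C$, we get $\int_\Omega Z\le CM$. As $Z$ varies by a bounded factor on each triangle,
$$\tfrac12e^{\|u\|_\infty/\lambda}\le\|Z\|_\infty\le CMh^{-2}\le h^{-3}.$$
Thus $\|u\|_\infty\le(3\ell+\log2)\lambda\le4\ell\lambda$, as required. ∎

**Theorem 4.1.** *There are positive constants $\mu=\mu(\Omega)$, $c_*=c_*(\Omega,\varrho)$ and $C=C(\Omega,\varrho)$ with the following property. For any $\nu>0$, under (B1) and (B2), every solution of (1.3)–(1.4) satisfies*
$$\|w_h(t)\|\le CG^2e^{-\mu\nu t}\|w_h(0)\|,\qquad t\ge0.$$
*In particular, this holds under (B1) with $c_0=G\nu$ whenever $G\le c_*h^{-1}|\log h|^{-7}$.*

*Proof.* Take $\nu=1$. By Lemma 4.2, Theorem 3.1 applies from time $t_0$ when $c_*$ is small. With (4.3), it gives
$$\|w(t)\|_{L^1}\le CGWe^{-\mu t},\qquad t\ge t_0.$$
Add $G^2\|w\|^2$ to both sides of (4.2), and use the Nash and Young inequalities on the right. For $t\ge t_0$ this yields
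$$\frac d{dt}\|w\|^2+G^2\|w\|^2\le CG^4\|w\|_{L^1}^2\le CG^6W^2e^{-2\mu t}.$$
Since $2\mu\le\frac12\le\frac12G^2$, integration from $t_0$ and (4.3) give $\|w(t)\|^2\le CG^4W^2e^{-2\mu t}$. For $t\le t_0$ the estimate is contained in (4.3). ∎

**Remark 4.1.** If $c_0/\nu\ge1$ is held fixed, (B2) allows $G$ up to order $h^{-1/2}\ell^{-7/2}$. We do not know whether the range $h^{-1}$ can be reached globally with a fixed gain.

**Remark 4.2.** Local stability needs no such tuning. The linearization at $w_h=0$ has the form (3.1). By Theorem 3.1, for any $c_0>0$ the steady state is locally exponentially stable when
$$h\ell^4\big(\nu+c_0+\|u_h^\infty\|_\infty\big)\le c\nu.$$
The example below has $\|u_h^\infty\|_\infty\le C\nu/h$. Hence this restriction on $u_h^\infty$ is also sharp up to the logarithm.

## 5 An example beyond the threshold

We return to general $\nu>0$. For a point $P$ and independent vectors $\mathbf e,\mathbf e'$, consider the lattice triangulation with vertices $P+\mathbb Z\mathbf e+\mathbb Z\mathbf e'$ and edges parallel to $\mathbf e$, $\mathbf e'$ and $\mathbf e'-\mathbf e$. Ten of its triangles have $P$ or $P'=P+\mathbf e$ as a vertex. They form a patch with ten vertices.

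**Assumption (B3).** The mesh $\mathcal T_h$ contains such a patch, disjoint from $\partial\Omega$. The vector $\mathbf 1$ is parallel to none of $\mathbf e$, $\mathbf e+\mathbf e'$, $\mathbf e-2\mathbf e'$ and $2\mathbf e-\mathbf e'$.

The last three vectors are the directions of the medians of the lattice triangles. Thus (B3) holds for all sufficiently fine uniform refinements of any triangulation in which some triangle has no median parallel to $\mathbf 1$. It holds, for instance, for the uniform mesh of the unit square with diagonals parallel to $\mathbf 1$. In this section, constants may also depend on the shape and orientation of the patch.

Let $z\in V_h$ be the sum of the hat functions at $P$ and $P'$. Let $V_*$ be the span of the hat functions at the ten vertices of the patch.

**Lemma 5.1.** *Under (B3), the symmetric form $(\xi,\chi)\mapsto(\xi Dz,\chi)$ is nondegenerate on $V_*$.*

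*Proof.* By (B3), $\mathbf 1$ is a multiple of $(1+\theta)\mathbf e-2\mathbf e'$ for some $\theta\notin\{0,3,-3\}$. Put $P=0$ and
$$A_1=\mathbf e',\qquad A_2=\mathbf e'-\mathbf e,\qquad A_3=-\mathbf e,\qquad A_4=-\mathbf e'.$$
Let a prime denote the image under $x\mapsto\mathbf e-x$. Up to a common nonzero factor, $Dz$ has the following values.

| triangle | $PP'A_1$ | $PA_1A_2$ | $PA_2A_3$ | $PA_3A_4$ | $PA_4A_1'$ |
|---|---|---|---|---|---|
| $Dz$ | $2$ | $2$ | $1+\theta$ | $\theta-1$ | $-2$ |

On the five reflected triangles it has the opposite values. Hence the form vanishes on pairs of even nodal vectors and on pairs of odd ones. Both subspaces have dimension five. It is therefore enough to show that an even $\xi$ in the kernel is zero.

Denote the values of $\xi$ at $P,A_1,A_2,A_3,A_4$ by $p,\ s,\ m+n,\ q,\ m-n$. For the hat function $\phi_j$ at a vertex of $K$,
$$\int_K\xi\phi_j=\frac{|K|}{12}\Big(\xi_j+\sum_{i\in K}\xi_i\Big),$$
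and all ten areas are equal. The equations at $P$, $A_3$ and $A_1$ are, respectively,
$$\theta(2p+m+q)+3n=0,\qquad\theta(p+m+2q)+n=0,\qquad2p+3s+m=0.$$
The sum and the difference of the equations at $A_2$ and $A_4$ are
$$\theta(p+2m+q)+6n=0,\qquad3p+2s+6m+q+2\theta n=0.$$
Write $n=2\theta k$. The first four equations give $(p,s,m,q)=(-1,3,-7,3)\,k$. The fifth becomes $4(\theta^2-9)k=0$. Hence $k=0$ and $\xi=0$. ∎

**Theorem 5.1.** *Assume (B3) and let $\nu>0$. There are a force $f^\infty\in C_c^\infty(\Omega)$, a steady state $u^\infty\in C_c^\infty(\Omega)$ of (1.1), and a solution $u_h^\infty$ of (1.2) vanishing on $\partial\Omega$, with the following properties.*

1. *$\|f^\infty\|_{-1}\le C\nu^2/h$ and $\|u_h^\infty\|_\infty+\|u_h^\infty\|_1\le C\nu/h$. In particular, (B1) holds with $G=C/h$.*
2. *Let $v_2\in L^1_{\rm loc}([0,\infty);L^2(\partial\Omega))$ be any control. Every global solution of (1.3) with $w_h(0)=\varepsilon z$, $\varepsilon>0$, satisfies*
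$$\sup_{t\ge0}\|w_h(t)\|\ge c\,\big(\nu\|w_h(0)\|\big)^{1/2}.$$
*Hence there is no constant $C'$ for which controls can achieve $\sup_t\|w_h(t)\|\le C'\|w_h(0)\|$ for all small initial values.*
3. *Let $v_2=\Phi(w_h)$, where $\Phi:V_h\to L^2(\partial\Omega)$ is any $C^1$ map with $\Phi(0)=0$. Then $w_h=0$ is unstable, and the initial values whose solutions tend to zero form a null set in $V_h$. This includes (1.4) for every $c_0>0$.*

*Proof.* By Lemma 5.1, there is $b\in V_*$ such that
$$(b\,Dz,\chi)=\nu(\nabla z,\nabla\chi)+\nu h^{-2}(z,\chi)\tag{5.1}$$
for all $\chi\in V_*$. All other hat functions vanish on the support of $z$, so (5.1) holds for all $\chi\in V_h$.

The matrix of this system is $|\mathbf e|$ times an invertible matrix depending only on the shape and orientation of the patch. Its right side is $O(\nu)$. Hence $\|b\|_\infty\le C\nu/h$. Since $b$ is supported in a set of diameter $O(h)$,
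$$\|b\|_1\le C\nu/h,\qquad\|b\|_{L^4}^2\le C\nu^2/h.\tag{5.2}$$
Both $b$ and $z$ vanish on $\partial\Omega$. Set $u_h^\infty=b$.

We next construct a smooth steady state whose discrete counterpart is exactly $b$. Let $U$ be the interior of the support of $b$, so that $b\in H_0^1(U)$. For $v\in H_0^1(U)$, let $\Pi(v)$ be the list of the integrals of $v$ over the edges inside $U$ and of $v^2$ over the triangles in $\overline U$.

Take one smooth bump at the midpoint of each such edge, and one inside each such triangle near a point where $b\ne0$. On the span of these bumps, $\Pi'(b)$ is triangular with nonzero diagonal. Approximate $b$ in $H^1$ by functions in $C_c^\infty(U)$, and correct them within this span by the implicit function theorem. This gives $u^\infty\in C_c^\infty(U)$, arbitrarily close to $b$ in $H^1$, with $\Pi(u^\infty)=\Pi(b)$.

Define $f^\infty=-\nu\Delta u^\infty+u^\infty Du^\infty$. Then
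$$(f^\infty,\chi)=\nu(\nabla u^\infty,\nabla\chi)-\tfrac12\big((u^\infty)^2,D\chi\big)\qquad\forall\chi\in H^1(\Omega).$$
For $\chi\in V_h$, elementwise integration by parts shows that the right side depends on $u^\infty$ only through $\Pi(u^\infty)$. Therefore $b$ solves (1.2). The same formula and (5.2) give (1).

Now take $\chi=z$ in (1.3). The control term vanishes, and (5.1) with $\chi=w_h$ gives
$$\frac d{dt}(w_h,z)=\frac\nu{h^2}(w_h,z)+\frac12(w_h^2,Dz).\tag{5.3}$$
If $B=\sup_t\|w_h(t)\|$ is finite, it follows that
$$(w_h(0),z)=-\frac12\int_0^\infty e^{-\nu t/h^2}(w_h^2,Dz)\,dt\le\frac{ChB^2}\nu.$$
For $w_h(0)=\varepsilon z$, the left side equals $\|z\|\|w_h(0)\|\ge ch\|w_h(0)\|$. This proves (2).

For a $C^1$ feedback, (5.3) shows that the linearization at zero has the eigenvalue $\nu/h^2>0$. Hence zero is unstable. By the centre-stable manifold theorem [19, Theorem III.7], the orbits of the time-one map that remain near zero lie in a $C^1$ manifold of positive codimension. Every initial value whose solution tends to zero thus lies in one of countably many preimages of this manifold under local diffeomorphisms. These preimages are null sets, which proves (3). ∎

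**Remark 5.1.** Let $G^*(\mathcal T_h)$ be the supremum of those $G$ for which every steady state satisfying (B1) is globally asymptotically stabilized by some $C^1$ boundary feedback vanishing at $w_h=0$. On fine meshes satisfying (B3), Theorems 4.1 and 5.1 give
$$\frac{c}{h|\log h|^7}\le G^*(\mathcal T_h)\le\frac Ch.$$
The lower bound is achieved by (1.4). Thus, with a suitable gain, the law of Kundu and Pani reaches the largest possible range of $G$ up to a logarithmic factor.
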